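# A Branch-Cycling Relaxation Method for Mathematical Programs with Complementarity Constraints: B-Stationary Limits for Tame Data under Piecewise Cone Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migot, Dussault and Haddou showed that limits of KKT points of their butterfly relaxation are M-stationary under MPCC-LICQ. Such limits may still admit a feasible descent direction. We introduce a relaxation that keeps one branch of the feasible set wide, tapers the others exponentially, and changes the wide branch from one iteration to the next.

Suppose that the data are tame (for instance analytic or semialgebraic), that every branch is chosen infinitely often, and that the KKT points converge. Then the limit is B-stationary under piecewise cone continuity, a condition implied by MPCC-CPLD. No second-order or strict complementarity assumption is used. Conversely, for tame data, under MPCC-CPLD and for almost every choice of weights in the scheme, a strict local minimizer is such a limit. For data that are only $C^1$, the limit is M-stationary under MPCC-MFCQ. Examples show that neither tameness nor the change of branch can be dropped.

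## 1. Mathematical program with complementarity constraints

Let $f,g,h,G,H$ be $C^1$ maps on $\mathbb R^n$, where $G$ and $H$ have $q\ge1$ components. We consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad 0\le G(x)\perp H(x)\ge0. \tag{MPCC}$$

Its feasible set is denoted by $X$. Bilevel optimization and optimal control lead to problems of this form.

**The difficulty.** A minimizer need not be a KKT point, even for linear data [18]. Several notions of stationarity are therefore in use.

**Definition.** A point $x^*\in X$ is *weakly stationary* if

$$\nabla f+\nabla g\,\lambda^g+\nabla h\,\lambda^h-\nabla G\,\lambda^G-\nabla H\,\lambda^H=0\quad\text{at }x^*,$$

with $\lambda^g\ge0$ and with zero multipliers for the functions that do not vanish at $x^*$. The following notions add a condition for every $i$ with $G_i(x^*)=H_i(x^*)=0$:

- *C-stationary:* $\lambda_i^G\lambda_i^H\ge0$;
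- *M-stationary:* $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$;
- *S-stationary:* $\lambda_i^G,\lambda_i^H\ge0$.

To describe the branches of $X$, put $a=(g,-G,-H)$ and

$$Y=\{x: a(x)\le0,\ h(x)=0\},\qquad K(x)=\{\nabla a(x)\mu+\nabla h(x)\nu:\ \mu\ge0,\ \mu_ja_j(x)=0\ \ \forall j\}.$$

For $\beta\subset\{1,\dots,q\}$, let $P_i^\beta=G_i$ if $i\in\beta$ and $P_i^\beta=H_i$ otherwise. Set

$$w_\beta=\sum_{i=1}^qP^\beta_i,\qquad X_\beta=\{x\in Y: P^\beta(x)=0\}=\{x\in Y:w_\beta(x)=0\}.$$

Then $X$ is the union of the *branches* $X_\beta$. For $x^*\in X_\beta$, let

$$K_\beta(x;x^*)=\{\nabla a(x)\mu+\nabla h(x)\nu+\nabla P^\beta(x)\gamma:\ \mu\ge0,\ \mu_ja_j(x^*)=0\ \ \forall j\}.$$

**Definition.** A point $x^*\in X_\beta$ is *$\beta$-stationary* if $-\nabla f(x^*)\in K_\beta(x^*;x^*)$, that is, if it is a KKT point of the branch problem. It is *B-stationary* if it is $\beta$-stationary for every branch that contains it.

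By Farkas' lemma, B-stationarity says that $d=0$ solves the linearization of (MPCC) at $x^*$. It therefore excludes feasible first-order descent directions.

**Constraint qualifications.** MPCC-LICQ, MPCC-MFCQ and MPCC-CPLD are the usual LICQ, MFCQ and constant positive linear dependence conditions for the tightened problem. In that problem every $G_i$ or $H_i$ vanishing at $x^*$ is an equality constraint.

We say that *piecewise cone continuity* (piecewise CCP) holds at $x^*$ if

$$\limsup_{x\to x^*}K_\beta(x;x^*)\subset K_\beta(x^*;x^*)\quad\text{whenever }x^*\in X_\beta .$$

This is the condition of [2] applied to each branch. CPLD for the tightened problem implies CPLD for each branch and for the system defining $Y$, and CPLD implies CCP [2]. Hence

$$\text{MPCC-LICQ}\Rightarrow\text{MPCC-MFCQ}\Rightarrow\text{MPCC-CPLD}\Rightarrow\text{piecewise CCP}.$$

Affine constraints always satisfy MPCC-CPLD.

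**Theorem (Flegel–Kanzow [6]).** *Under the MPCC Guignard condition, and in particular for affine constraints, every local minimizer is M-stationary.*

Applied to the linearized problem, this shows that B-stationary points are M-stationary. S-stationary points are B-stationary, and the converse holds under MPCC-LICQ [18].

**Goal.** We want a relaxation whose KKT points converge to B-stationary points, and which has KKT points near the strict local minimizers, including those that are not S-stationary.

## 2. Relaxing the complementarity constraint

A relaxation method replaces $0\le G\perp H\ge0$ by smooth inequalities and solves a sequence of nonlinear programs.

**Methods with C-stationary limits.** These include the schemes of Scholtes [19] and of Steffensen and Ulbrich [21].

**Methods with M-stationary limits.** These include the schemes of Kadrani, Dussault and Benchakroun [8] and of Kanzow and Schwartz [9], the latter under MPCC-CPLD. The butterfly relaxation of Migot, Dussault and Haddou [12] uses

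$$(H_i-t\theta_r(G_i))(G_i-t\theta_r(H_i))\le0,$$

where $\theta_r\le 1$ is increasing and concave and $\theta_r(0)=0$. The main theorem of [12] gives M-stationary limits when $t_k=o(r_k)$ and MPCC-LICQ holds. It is stated in [5] under a constant rank condition. Cone continuity conditions for M-stationarity are developed in [16, 1].

**Stronger limits.** The results known to us for relaxations need further hypotheses:

- MPCC-LICQ, second-order conditions and nonzero biactive multipliers [19];
- MPCC-LICQ and a nondegeneracy condition [8, 11];
- a second-order condition along the sequence [22].

B-stationary points can also be computed by methods of a different kind. These solve linear programs with complementarity constraints [14] or work directly on branches [3, 7]. Our results do not supersede them.

To our knowledge, Theorem 1 below is the first B-stationarity theorem for first-order KKT points of a relaxation that needs neither MPCC-LICQ nor nondegeneracy. In exchange, it needs tame data and convergence along a sequence in which the branches through the limit recur.

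Several ingredients are borrowed. The function $\varphi$ below is from [9]. The residual $w_\beta$ is used as a penalty in [7]. Visiting every piece infinitely often is the principle behind the randomized methods of [15, 7]. The use of Sard's theorem in Section 5 follows [20].

## 3. Branch-cycling relaxation schemes

Let

$$\varphi(y,z)=\begin{cases}yz,&y+z\ge0,\\-\tfrac12(y^2+z^2),&y+z<0.\end{cases}$$

This function is $C^1$ and has the sign of $\min(y,z)$. Fix weights $\omega=(\omega_0,\dots,\omega_{2q})\in[1,2]^{2q+1}$, and put $c_i=G_i/\omega_i$ and $c_{q+i}=H_i/\omega_{q+i}$. We call $i$ and $q+i$ partners and write $l'$ for the partner of $l$.

For a branch $\beta$ and $t,r>0$, define

$$\psi_t(s)=e^{-(1+s)/t},\qquad F_0=w_\beta-\omega_0r,\qquad F_l=c_l-\psi_t(w_\beta)\quad(1\le l\le2q).$$

The relaxed problem is

$$\begin{aligned}\min_x\ &f(x)\\ \text{s.t. }&h(x)=0,\quad g(x)\le0,\quad G(x)\ge0,\quad H(x)\ge0,\\ &\Phi_i(x):=\varphi\big(F_0(x),\varphi(F_i(x),F_{q+i}(x))\big)\le0,\quad i=1,\dots,q.\end{aligned}\tag{$R_{\beta,t,r}$}$$

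It is a $C^1$ program with as many variables and constraints as the butterfly problem. Its feasible set is the union of two subsets of $Y$:

- a *wide part*, where $w_\beta\le\omega_0r$;
- a *thin part*, where $\min(c_i,c_{q+i})\le\psi_t(w_\beta)$ for all $i$.

The thin part narrows as one moves away from $X_\beta$, and this couples the $q$ pairs.

**Lemma 1.**

*(a) We have $\Phi<0$ on $X$. Every feasible point of $(R_{\beta,t,r})$ satisfies $0\le\min(G_i,H_i)\le2\max(r,e^{-1/t})$ for all $i$.*

*(b) Suppose that $\Phi(x)\le0$, $\lambda\ge0$ and $\lambda_i\Phi_i(x)=0$ for all $i$. Put $u=\psi_t(w_\beta(x))$ and $\sigma=u/t$. Then*

$$\nabla\Phi(x)\lambda=\delta_0\nabla w_\beta(x)+\sum_{l=1}^{2q}\delta_l\big(\nabla c_l(x)+\sigma\nabla w_\beta(x)\big) \tag{1}$$

*for some $\delta\ge0$ with the following properties:*

- *if $\delta_0>0$, then $w_\beta(x)=\omega_0r$;*
- *if $\delta_l>0$ and $l\ge1$, then $w_\beta(x)>\omega_0r$ and $c_l(x)=u<c_{l'}(x)$.*

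*Proof.* The function $\Phi_i$ has the sign of $\min(F_0,F_i,F_{q+i})$, which gives (a).

If $\Phi_i(x)=0$, these three numbers are nonnegative and at least one is zero. Moreover,

$$\nabla\Phi_i=F_iF_{q+i}\nabla F_0+F_0F_{q+i}\nabla F_i+F_0F_i\nabla F_{q+i}. \tag{2}$$

The coefficient of $\nabla F_l$ is positive only if the other two functions are positive, and then $F_l=0$. Since $\psi_t'=-\psi_t/t$, part (b) follows. ∎

## 4. Convergence theorem

We call the data *tame at $x^*$* if their restrictions to an open ball around $x^*$ are definable in a polynomially bounded o-minimal structure on the real field [4]. This holds if each function is semialgebraic or real analytic near $x^*$. We then fix a smaller closed ball $\mathbb B$ centred at $x^*$.

The weights $\omega$ are arbitrary in this section. The hypotheses are as follows.

1. $t_k,r_k>0$, $r_k\to0$ and $t_k=o(r_k)$.
2. $x^k$ is a KKT point of $(R_{\beta_k,t_k,r_k})$, and $x^k\to x^*$.
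3. Every $\beta$ with $x^*\in X_\beta$ occurs infinitely often in $(\beta_k)$.
4. The data are tame at $x^*$.

Hypothesis 3 is automatic if $\beta_k$ cycles through all subsets of $\{1,\dots,q\}$.

**Theorem 1.** *Under hypotheses 1–4, $x^*$ is feasible for (MPCC) and the following hold.*

*(a) For each branch $X_\beta\ni x^*$, we have $-\nabla f(x^k)\in K_\beta(x^k;x^*)$ for all large $k$ with $\beta_k=\beta$. No constraint qualification is needed.*

*(b) If piecewise CCP holds at $x^*$, then $x^*$ is B-stationary. In particular, under MPCC-LICQ it is S-stationary.*

*(c) If the components of $g$ are convex and $h,G,H$ are affine, then $\nabla f(x^*)^Td\ge0$ for every $d$ in the tangent cone of $X$ at $x^*$. No constraint qualification is needed.*

The proof shows that, near $x^*$, the constraints of the thin part carry no multiplier. For tame data, the slopes $\sigma$ at which a boundary of width $u$ can balance the objective avoid a certain interval. The slope of $\psi_t$ lies in that interval.

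### 4.1 A gap in the critical slopes

For an integer $N\ge2$, put

$$\Omega_N=\{(w,u):0<w<1/N,\ 0<u<w^N\},$$

$$E_N=\{(w,u,\sigma):(w,u)\in\Omega_N,\ \ Nu/w\le\sigma\le u^{1-1/N}\}.$$

Both families decrease as $N$ grows. We use three facts about polynomially bounded o-minimal structures. The first two are in [4, Section 4], and the third is Miller's uniform asymptotics theorem [13].

**(O1)** Definable sets have finitely many connected components. For each finite $p$, there are $C^p$ cell decompositions compatible with any finite family of definable sets. The domain of a definable map splits into finitely many definable $C^p$ manifolds on which the map is $C^p$ and has constant rank.

**(O2)** A definable function $\zeta$ on $(0,s_0)$ is continuous for small $s$ and has a limit in $[-\infty,\infty]$ at $0$. If $\zeta>0$, there is $m$ such that $s^m\le\zeta(s)\le s^{-m}$ for small $s$.

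**(O3)** Let $Q>0$ be definable on $\Omega_N$. There are finitely many exponents $\rho$, each with $u\mapsto u^\rho$ definable, such that for every $w\in(0,1/N)$ one of the quotients $Q(w,u)/u^\rho$ has a finite positive limit as $u\downarrow0$.

Take a cell decomposition of the plane compatible with the axes. For small $w>0$, the cell just above the $w$-axis has the form $0<u<\zeta(w)$, with $\zeta$ positive or $+\infty$. By (O2) this cell contains some $\Omega_N$. Hence:

**(O4)** Every definable subset of $\mathbb R^2$ contains some $\Omega_N$ or is disjoint from some $\Omega_N$.

**Lemma 2.** *Let $\mathcal M\subset\mathbb R^n$ be a definable $C^1$ manifold, and let $f,W,U$ be definable $C^1$ functions near $\mathcal M$. There is $N$ such that no $x\in\mathcal M$, $\Delta>0$ and $\sigma$ satisfy*

$$df+\Delta\,(dU+\sigma\,dW)=0\ \text{ on }T_x\mathcal M,\qquad (W(x),U(x),\sigma)\in E_N. \tag{3}$$

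*Proof.* We enlarge $N$ finitely many times.

*Step 1: reduction to two variables.* Let $Z$ be the definable set of $x\in\mathcal M$ at which $df$ is a linear combination of $dW$ and $dU$ on $T_x\mathcal M$. It contains every solution $x$ of (3). Split $Z$ into finitely many definable $C^1$ manifolds on which $\pi=(W,U)$ has constant rank. It suffices to treat one of them, $Z'$.

If the rank is at most one, then $\pi(Z')$ has measure zero. By (O4) it misses some $\Omega_N$, and we are done.

Suppose the rank is two. The fibres of $\pi$ in $Z'$ are manifolds with finitely many components, and $df$ vanishes along them. So $f$ takes finitely many values on each fibre. Apply cell decomposition to $\{(\pi(x),f(x)):x\in Z'\}$. Over some $\Omega_N$, this set is a finite, possibly empty, union of graphs of definable $C^1$ functions $V_1<V_2<\cdots$.

Let $x\in Z'$ satisfy (3). By continuity, $f=V\circ\pi$ near $x$ in $Z'$ for one of these functions $V$. Since $dW$ and $dU$ are independent on $T_xZ'$,

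$$\partial_uV=-\Delta<0,\qquad \partial_wV=-\Delta\sigma<0\qquad\text{at }\pi(x).$$

By (O4), we may discard every $V$ except those whose two partial derivatives are negative throughout $\Omega_N$. For such a $V$ put $Q=\partial_wV/\partial_uV>0$, so that $\sigma=Q(\pi(x))$. It remains to show that the graph of $Q$ misses some $E_N$.

*Step 2: asymptotics of $Q$.* The exponent in (O3) is a definable function of $w$ with finitely many values. It is therefore a constant $\rho$ for small $w$. Let $A(w)=\lim_{u\downarrow0}Q(w,u)/u^\rho$. By (O2) and (O4), we may assume that $A$ is continuous on $(0,1/N)$ and that, on $\Omega_N$,

$$w^m\le A(w)\le w^{-m},\qquad \tfrac12A(w)u^\rho\le Q(w,u)\le2A(w)u^\rho. \tag{4}$$

If $\rho>1$, then for large $N$ we have, on $\Omega_N$,

$$Q\le2w^{N(\rho-1)-m}\,u<Nu/w.$$

If $\rho<1$, then for large $N$ we have, on $\Omega_N$,

$$u^{1-1/N}/Q\le2w^{N(1-\rho)-1-m}<1.$$

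In both cases the graph of $Q$ misses $E_N$.

*Step 3: the case $\rho=1$.* We show that $wA(w)$ is bounded as $w\downarrow0$. By (4), this gives $Q<Nu/w$ on $\Omega_N$ for large $N$ and finishes the proof.

Fix $w_0\in(0,1/N)$ and put $I(w)=\int_w^{w_0}A(s)\,ds$. For $(w,u)\in\Omega_N$ with $w<w_0$, take a maximal forward solution of

$$y'(s)=-Q(s,y(s)),\qquad y(w)=u.$$

It exists by Peano's theorem. By (4), $-2A\le y'/y\le-A/2$. So for $s\le w_0$ the solution stays in a compact subset of $\Omega_N$. It is thus defined on $[w,w_0]$, and

$$e^{-2I(w)}\le y(w_0)/u\le e^{-I(w)/2}. \tag{5}$$

The function $V$ is constant along the solution, and $V(w_0,\cdot)$ is strictly decreasing. Hence $y(w_0)$ is the unique $z\in(0,w_0^N)$ with $V(w_0,z)=V(w,u)$. In particular, it is a definable function $z(w,u)$.

By (O2) and (5), the limit $\ell(w)=\lim_{u\downarrow0}z(w,u)/u$ exists and is a positive definable function. By (O2) again, $\ell(w)\ge w^{m'}$ for some $m'$ and all small $w$. Then (5) gives

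$$I(w)\le2m'\log(1/w).$$

This excludes $wA(w)\to\infty$. Since $wA(w)$ has a limit by (O2), it is bounded. ∎

**Lemma 3.** *Let the data be tame at $x^*$, and fix $\beta$. There is $N$ such that no $x\in Y\cap\mathbb B$, numbers $u,\sigma$ and nonzero $(\delta_1,\dots,\delta_{2q})\ge0$ satisfy all of the following:*

- *$(w_\beta(x),u,\sigma)\in E_N$;*
- *$c_l(x)=u$ whenever $\delta_l>0$;*
- *$-\nabla f(x)-\sum_{l\ge1}\delta_l\big(\nabla c_l(x)+\sigma\nabla w_\beta(x)\big)\in K(x)$.*

*Proof.* Split $Y\cap\mathbb B$ into finitely many definable $C^1$ manifolds on which every $a_j$ and every difference $c_l-c_j$ has constant sign. Choose $N$ so that Lemma 2 holds for each of these manifolds, with $W=w_\beta$ and each choice $U=c_l$.

Suppose that $x$ satisfies the three conditions, and let $\mathcal M$ be the manifold containing it. The constraints of $Y$ that are active at $x$ vanish identically on $\mathcal M$. So $K(x)$ is orthogonal to $T_x\mathcal M$. The functions $c_l$ with $\delta_l>0$ coincide on $\mathcal M$. Taking one of them as $U$ gives (3) with $\Delta=\sum_l\delta_l$, a contradiction. ∎

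**Lemma 4.** *Assume hypothesis 1, and let $r_k\le w_k\to0$. Put $u_k=\psi_{t_k}(w_k)$ and $\sigma_k=u_k/t_k$. For each $N$, we have $(w_k,u_k,\sigma_k)\in E_N$ for all large $k$.*

*Proof.* For large $k$, we have $Nt_k\le w_k<1/N$ and $u_k\le e^{-1/t_k}<t_k^N$. These inequalities give $u_k<w_k^N$ and $Nu_k/w_k\le u_k/t_k\le u_k^{1-1/N}$. ∎

### 4.2 Proof of Theorem 1

Feasibility follows from Lemma 1(a).

Fix $\beta$ with $x^*\in X_\beta$, and consider only the infinitely many $k$ with $\beta_k=\beta$. Then $w_\beta(x^k)\to0$. Write the KKT conditions using (1), with coefficients $\delta^k$.

Suppose that $(\delta_1^k,\dots,\delta_{2q}^k)\ne0$ for infinitely many $k$. For these $k$, Lemma 1(b) gives $w_\beta(x^k)>r_k$ and $\delta_0^k=0$. By Lemma 4, the three conditions of Lemma 3 then hold for large $k$, which is impossible. Hence, for all large $k$,

$$-\nabla f(x^k)\in K(x^k)+\delta_0^k\nabla w_\beta(x^k),\qquad\delta_0^k\ge0. \tag{6}$$

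For large $k$, every constraint $a_j$ active at $x^k$ is active at $x^*$. Since $\nabla w_\beta=\sum_i\nabla P_i^\beta$, (6) proves (a).

Under piecewise CCP we pass to the limit in (a). This gives $\beta$-stationarity for every branch through $x^*$, which is (b).

For (c), let $z\in X_\beta$. By convexity, $v^T(z-x^k)\le0$ for all $v\in K(x^k)$. Also $\nabla w_\beta^T(z-x^k)=-w_\beta(x^k)\le0$. So (6) gives $\nabla f(x^k)^T(z-x^k)\ge0$, and in the limit $\nabla f(x^*)^T(z-x^*)\ge0$. Near $x^*$, the set $X$ is the union of the branches through $x^*$, and (c) follows. ∎

## 5. Existence of stationary points

A convergence theorem says little if the subproblems have no KKT points near the solutions. The weights $\omega$ are there to prevent this.

**Theorem 2.** *Let the data be tame at $x^*\in X$. Assume that the system defining $Y$ satisfies CPLD at $x^*$, as it does under MPCC-CPLD. Fix positive sequences $t_k,r_k\to0$. There is a neighbourhood $\mathcal U$ of $x^*$ such that the following hold for almost every $\omega\in[1,2]^{2q+1}$ and every sequence $(\beta_k)$.*

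*(a) Every local minimizer of $(R_{\beta_k,t_k,r_k})$ in $\mathcal U$ is a KKT point.*

*(b) If $x^*$ is a strict local minimizer of (MPCC), then these problems have KKT points $x^k$, for all large $k$, with $x^k\to x^*$.*

*Proof.* CPLD persists at nearby feasible points. Choose an open ball $\mathcal U\subset\mathbb B$ around $x^*$ on which it holds.

For $x\in Y\cap\mathcal U$, the limiting normal cone satisfies $N_Y(x)\subset K(x)$. Indeed, a regular normal at a nearby point $y$ is minus the gradient of a $C^1$ function minimized over $Y$ at $y$ [17, Theorem 6.11]. It therefore lies in $K(y)$, and CCP at $x$ allows us to pass to the limit.

*Choice of $\omega$.* Split $Y\cap\mathbb B$ into finitely many $C^n$ manifolds $\mathcal M$ on which $G,H$ are $C^n$ and every $a_j$ has constant sign. For each $\beta$ and $k$, put

$$\Psi=(\Psi_0,\dots,\Psi_{2q})=\Big(\frac{w_\beta}{r_k},\ \frac{G}{\psi_{t_k}(w_\beta)},\ \frac{H}{\psi_{t_k}(w_\beta)}\Big).$$

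Neither the manifolds nor $\Psi$ depend on $\omega$. By Sard's theorem, for almost every $\omega$ the subvector $\omega_L$ is a regular value of $\Psi_L|_{\mathcal M}$ for all $\beta$, $k$, $\mathcal M$ and all nonempty $L\subset\{0,\dots,2q\}$. Fix such an $\omega$.

Each $F_l$ is a positive function times $\Psi_l-\omega_l$. So at every $x\in\mathcal M$, the differentials of those $F_l$ that vanish at $x$ are linearly independent on $T_x\mathcal M$.

*Proof of (a).* Let $x\in\mathcal M\cap\mathcal U$ be a local minimizer, and put

$$L=\{l:F_l(x)=0\},\qquad J_0=\{l:F_l(x)\le0\}.$$

Call $J\subset J_0$ a *selection* if it meets every triple $\{0,i,q+i\}$. Since $x$ is feasible, $J_0$ is a selection.

For any selection $J$, the set $Y\cap\{F_l\le0,\ l\in J\}$ contains $x$ and is feasible for the relaxed problem. The Fritz John rule with an abstract constraint [17, Chapter 6] gives a nonzero $(\lambda_0,\delta)\ge0$, with $\delta$ supported in $J\cap L$, such that

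$$-\lambda_0\nabla f(x)-\sum_{l\in L}\delta_l\nabla F_l(x)\in N_Y(x)\subset K(x). \tag{7}$$

The cone $K(x)$ is orthogonal to $T_x\mathcal M$. Linear independence therefore forces $\lambda_0>0$, and we take $\lambda_0=1$. It also determines $\delta$ uniquely, so $\delta$ does not depend on $J$.

If $\delta_l>0$, then $J_0\setminus\{l\}$ is not a selection. So in some triple $\{0,i,q+i\}$ the function $F_l$ vanishes and the other two are positive. Then $\Phi_i(x)=0$, and by (2), $\nabla\Phi_i(x)$ is a positive multiple of $\nabla F_l(x)$. Substituting in (7) gives the KKT conditions.

*Proof of (b).* Take a closed ball in $\mathcal U$, centred at $x^*$, on which $x^*$ is the only minimizer of $f$ over $X$. Let $x^k$ minimize $f$ over the relaxed feasible set within this ball. Then $f(x^k)\le f(x^*)$, and every accumulation point lies in $X$ by Lemma 1(a). Thus $x^k\to x^*$. For large $k$, the point $x^k$ is interior to the ball, and (a) applies. ∎

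## 6. Generic algorithm and comparison between methods

> **Data:** a starting point $x^0$; $r_1,\tau\in(0,1)$; weights $\omega$ drawn uniformly from $[1,2]^{2q+1}$; a cyclic order of the subsets of $\{1,\dots,q\}$.
>
> **For** $k=1,2,\dots$:
> 1. Let $\beta_k$ be the next subset, and set $t_k=r_k^{3/2}$.
> 2. Starting from $x^{k-1}$, compute a KKT point $x^k$ of $(R_{\beta_k,t_k,r_k})$.
> 3. Set $r_{k+1}=\tau r_k$.

**Corollary.** *If $\|x^{k+1}-x^k\|\to0$, then every accumulation point at which the data are tame and piecewise CCP holds is B-stationary.*

*Proof.* If $x^{k_j}\to x^*$, the blocks of $2^q$ consecutive iterates starting at $k_j$ also converge to $x^*$. Apply Theorem 1 to the union of these blocks. ∎

### 6.1 Earlier schemes do not have this property

Let $\kappa=t\theta_r'(0)$, which tends to $0$ in the regime $t=o(r)$ of [12]. By concavity, $t\theta_r(s)\le\kappa s$ for $s\ge0$. So if $\kappa<1$ and one butterfly factor vanishes at a point with $G_i,H_i>0$, the other factor is positive.

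**Example 1.** Minimize $-x_1+x_2^2$ subject to $x_1\le1$ and $0\le x_1\perp x_2\ge0$.

The equation $2x_2=t\theta_r'(x_2)$ has a root in $(0,\kappa/2]$. Together with $x_1=t\theta_r(x_2)$, it gives a KKT point of the butterfly problem. These points tend to the origin. There MPCC-LICQ holds, and $(1,0)$ is a feasible descent direction.

**Example 2.** Minimize $-x_1-x_2$ subject to

$$x_2\le1,\qquad0\le1\perp x_1\ge0,\qquad0\le2x_1\perp x_2\ge0.$$

Here $X=\{0\}\times[0,1]$, and the origin is the worst feasible point. For small parameters, $(t,t)$ is a KKT point of the Kanzow–Schwartz problem. The point with $x_1=t\theta_r(1)$ and $x_2=t\theta_r(2x_1)$ is a KKT point of the butterfly problem. Both tend to the origin.

In both examples, Theorem 1 excludes convergence of our algorithm to the origin.

### 6.2 The relaxation has to change

Consider any scheme that keeps $g,h$ and replaces the complementarity constraints by $\Theta^k(G(x),H(x))\le0$. Here the $C^1$ maps $\Theta^k$ are fixed independently of the data and are nonpositive on $\{0\le y\perp z\ge0\}$. This covers [19, 21, 9, 12] and our scheme.

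Let $(T)$ be the following linear MPCC in the variables $(z,s)\in\mathbb R^q\times\mathbb R$. The objective is $-s$, and $G_i=z_i$, $H_i=s-z_i$. The ordinary inequalities are

$$0\le z_i\le s\quad\text{for all }i,\qquad g_\beta:=s/3-w_\beta\le0\quad\text{for all }\beta.$$

A feasible point has $w_\beta=0$ for some $\beta$, so the origin is the only feasible point.

Let $(T_\beta)$ be the same problem with $g_\beta$ replaced by the constant $-1$. The ray $\{P^\beta=0,\ s\ge0\}$ is feasible for $(T_\beta)$. So the origin is not B-stationary for $(T_\beta)$.

**Proposition.** *Any KKT point of the $k$-th relaxation of $(T)$ is also a KKT point of the $k$-th relaxation of $(T_\beta)$, for all $\beta$ with at most one exception.*

*Proof.* We first show that the origin is not a KKT point of the relaxation of $(T)$. A component of $\Theta^k$ that vanishes at $0$ is nonpositive on each nonnegative half-axis. Its partial derivatives at $0$ are therefore nonpositive. So in the direction $(\tfrac12,\dots,\tfrac12,1)$, every active constraint has a nonpositive derivative, while the objective has derivative $-1$.

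Every KKT point thus has $s>0$. For $\beta\ne\gamma$ we have $w_\beta+w_\gamma\ge s$, so at most one $g_\beta$ is active. Replacing an inactive constraint by $-1$ preserves the KKT conditions. ∎

Suppose that the scheme has KKT points $x^k$ converging to the solution of $(T)$. The proposition has two consequences.

- For any collection of fewer than $2^q$ indices $k$, there is one problem $(T_\beta)$ for which all the corresponding $x^k$ are still KKT points.
- For some $\beta$, a subsequence of the relaxations of $(T_\beta)$ has KKT points converging to a point that is not B-stationary.

So no such scheme can guarantee B-stationary limits along arbitrary subsequences, and a condition like hypothesis 3 is unavoidable. The bound $2^q$ is in terms of $q$ only: the problem $(T)$ itself has exponentially many constraints.

### 6.3 Smoothness cannot replace tameness

**Example 3.** Minimize $-x_1+\chi(x_2)$ subject to $0\le x_1\perp x_2\ge0$. Here $\chi(s)=e^{-1/s}\sin^2(1/s)$ for $s>0$ and $\chi(s)=0$ otherwise.

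The data are $C^\infty$ and MPCC-LICQ holds. The points $z^j=(0,1/(j\pi))$ are strict local minimizers. They tend to the origin, which is not B-stationary. If a method has KKT points converging to each $z^j$, a diagonal choice gives a full sequence of KKT points converging to the origin.

This applies to our scheme. Under hypothesis 1, its subproblems satisfy LICQ near $z^j$ for large $k$, so their local minimizers there are KKT points.

## 7. ε-convergence theorem

We use the notion of inexactness in the ε-convergence theorem of [12]. It keeps feasibility and complementarity exact for $\Phi$. See [10] for the loss that ordinary ε-KKT points cause in earlier schemes.

**Definition.** A point $x$ is *$\epsilon$-stationary* for $(R_{\beta,t,r})$ if there are $\mu\ge0$, $\nu$ and $\lambda\ge0$ such that, at $x$ and for all $i,j$,

$$\|\nabla f+\nabla a\,\mu+\nabla h\,\nu+\nabla\Phi\,\lambda\|_\infty\le\epsilon,\qquad\|h\|_\infty\le\epsilon,\qquad a_j\le\epsilon,\qquad|\mu_ja_j|\le\epsilon,$$

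$$\Phi_i\le0,\qquad\lambda_i\Phi_i=0.$$

We keep hypotheses 1 and 3 and replace the other two.

- 2′. $x^k$ is $\epsilon_k$-stationary for $(R_{\beta_k,t_k,r_k})$, $x^k\to x^*$, and $t_k\log\epsilon_k\to-\infty$. The value $\epsilon_k=0$ is allowed.
- 4′. MPCC-MFCQ holds at $x^*$.

**Theorem 3.** *Under hypotheses 1, 2′, 3 and 4′, the point $x^*$ is M-stationary. If the data are also tame at $x^*$, it is B-stationary.*

With $\epsilon_k=0$, the first assertion shows that the scheme keeps the M-stationarity conclusion of [12] for arbitrary $C^1$ data.

*Proof.* Put $w_k=w_{\beta_k}(x^k)$, $u_k=\psi_{t_k}(w_k)$ and $\sigma_k=u_k/t_k$. The sequence $w_k$ is bounded, and $w_k\ge-q\epsilon_k$. Hence

$$u_k\to0,\qquad\sigma_k\to0,\qquad\epsilon_k=o(r_k),\qquad\epsilon_k=o(u_k^m)\ \text{ for every }m. \tag{8}$$

For each $i$, either $P_i^{\beta_k}(x^k)\le2r_k+q\epsilon_k$ or $\min(G_i,H_i)(x^k)\le2u_k$. So $x^*\in X$.

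Write $\nabla\Phi\,\lambda$ in the form (1), and put $y^k=(\mu^k,\nu^k,\delta^k)$. Let $\eta_l^k$ be the component of $\mu^k$ that belongs to the bound $\omega_lc_l\ge0$. Lemma 1(b) gives two facts.

- (i) If $\delta_l^k>0$ with $l\ge1$, then $\delta_0^k=\delta_{l'}^k=0$ and $\eta_l^k,\eta_{l'}^k\le\epsilon_k/u_k$.
- (ii) If $\delta_0^k>0$, then all other $\delta_l^k$ vanish. Moreover, some $P_i^{\beta_k}(x^k)$ is at least $r_k/q$, so the multiplier of its lower bound is at most $q\epsilon_k/r_k$.

*Step 1: $(y^k)$ is bounded.* Suppose not. Take a subsequence with constant $\beta$ along which $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to\bar y\ne0$. Then

$$\nabla a\,\bar\mu+\nabla h\,\bar\nu+\bar\delta_0\nabla w_\beta+\sum_{l\ge1}\bar\delta_l\nabla c_l=0\quad\text{at }x^*.$$

Only constraints vanishing at $x^*$ occur in this relation. In particular, $\bar\delta_0>0$ implies $P^\beta(x^*)=0$. By MPCC-MFCQ, the coefficients of $\nabla g$ and $\nabla h$ vanish, and so does the total coefficient of each $\nabla G_i$ and $\nabla H_i$.

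If $\bar\delta_l>0$ with $l\ge1$, then by (i) one of these total coefficients equals $\bar\delta_l/\omega_l$. If $\bar\delta_0>0$, then by (ii) one of them equals $\bar\delta_0$. So $\bar\delta=0$, and then $\bar\eta=0$. This contradicts $\bar y\ne0$.

*Step 2: M-stationarity.* For each branch $X_\beta\ni x^*$, take a subsequence with $\beta_k=\beta$ and $y^k\to\bar y$. Then

$$\nabla f+\nabla a\,\bar\mu+\nabla h\,\bar\nu+\bar\delta_0\nabla w_\beta+\sum_{l\ge1}\bar\delta_l\nabla c_l=0\quad\text{at }x^*.$$

Put $\bar\Delta=\sum_{l\ge1}\bar\delta_l$. If $\bar\Delta=0$, then $x^*$ is $\beta$-stationary.

If $\bar\Delta>0$, then $\bar\delta_0=0$ by (i). In this case $x^*$ is weakly stationary with

$$\lambda_i^G=\bar\eta_i-\bar\delta_i/\omega_i,\qquad\lambda_i^H=\bar\eta_{q+i}-\bar\delta_{q+i}/\omega_{q+i}.$$

By (i), if one of these two numbers is negative, the other is zero. So $x^*$ is M-stationary.

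If $\bar\Delta=0$ for every branch through $x^*$, then $x^*$ is B-stationary, and hence again M-stationary.

*Step 3: for tame data, $\bar\Delta=0$.* Suppose that $\bar\Delta>0$ for some branch $X_\beta\ni x^*$. Along a further subsequence, $\delta_0^k=0$, the support $L$ of $\delta^k$ is constant, $\sum_l\delta_l^k\ge\bar\Delta/2$, and $\|y^k\|\le\Lambda$ for some $\Lambda$.

Let $N$ be given by Lemma 3. For $u\in(0,1)$, let $D(u)$ be the compact set of all $(x,\mu,\nu,\delta,\sigma)$ with

$$x\in\mathbb B,\quad\mu,\delta\ge0,\quad\operatorname{supp}\delta\subset L,\quad\|(\mu,\nu,\delta)\|\le\Lambda,\quad\sum_l\delta_l\ge\bar\Delta/2,\quad c_l(x)=u\ \ (l\in L),$$

$$u^{1/(N+1)}\le w_\beta(x)\le\frac1{N+1},\qquad\frac{Nu}{w_\beta(x)}\le\sigma\le u^{1-1/N}.$$

On this set $(w_\beta(x),u,\sigma)\in E_N$. By Lemma 3, the continuous function

$$\max\Big\{\Big\|\nabla f+\nabla a\,\mu+\nabla h\,\nu+\sum_{l\in L}\delta_l(\nabla c_l+\sigma\nabla w_\beta)\Big\|_\infty,\ \|h\|_\infty,\ \max_ja_j,\ \max_j|\mu_ja_j|\Big\}$$

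is positive on $D(u)$. Let $e(u)$ be its minimum, with $e(u)=1$ if $D(u)$ is empty. The function $e$ is positive and definable. By (O2), $e(u)\ge u^m$ for some $m$ and all small $u$.

Along our subsequence $r_k\le w_k\to0$. Lemma 4, applied with $N+1$, shows that $(x^k,y^k,\sigma_k)\in D(u_k)$ for large $k$. Thus $\epsilon_k\ge u_k^m$, which contradicts (8). So $\bar\Delta=0$ for every branch through $x^*$, and $x^*$ is B-stationary. ∎

## 8. Conclusions and perspectives

**Conclusions.**

- For tame data, convergent sequences of KKT points in which every branch recurs have B-stationary limits under piecewise CCP. The theorem of [12] gives M-stationary limits under MPCC-LICQ.
- For tame data, under MPCC-CPLD and with generic weights, a strict local minimizer is such a limit, whether or not it is S-stationary.
- Tameness cannot be replaced by $C^\infty$ smoothness. Within the class of Section 6.2, the guarantee cannot be extended to arbitrary subsequences.

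**Perspectives.** The results are theoretical, and we report no computations. A cycle has $2^q$ subproblems, the thin part is exponentially narrow, and Theorem 3 needs even smaller tolerances. Hypothesis 3 involves only the branches through the limit, which leaves room for shorter adaptive cycles. For polynomial data, an effective bound on $N$ in Lemma 2 would indicate how much wider the thin part may be.
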